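# The Price of Convex Feasibility in Anytime Model Predictive Control under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much disturbance rejection is lost when a predictive controller must converge for every solution of a convex feasibility problem. We consider stabilizable linear plants with $n$ measured states and $m$ inputs, started at rest, with symmetric compact convex constraints and disturbances in a box, an ellipsoid or another zonoid. The controller may have any horizon and any memory, but its constraints must be jointly convex in state, memory and decision variables. If its undisturbed runs converge to the constraint set scaled by $\epsilon$, then it tolerates at most $1+(11n+\sqrt m)\epsilon$ times the disturbance amplitude that linear control tolerates. We also show that nonlinear state feedback improves on linear control by a factor of at most $12n$, and that a factor $\lfloor n/4\rfloor/10$ occurs for a stable plant with one input and one disturbance. Convex feasibility therefore retains, in the worst case, a fraction $\Theta(\epsilon+1/n)$ of the tolerable amplitude. One nonconvex scalar update makes the loss arbitrarily small.

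## I. Introduction

An embedded Model Predictive Control (MPC) algorithm often shares its processor with other tasks, so its solver may be stopped before reaching the optimum. Guarantees that rest on feasibility alone are then valuable [2]. Bemporad, Bernardini and Patrinos [1] turned this into a design principle. They add a decreasing budget to the MPC constraints, so that every feasible solution leads to a target set and optimization serves only performance.

The analysis in [1] has no disturbances. Robust MPC offers several convex descriptions of the safe inputs, including tubes [3], affine disturbance feedback [4] and scenario trees [5]. Tubes have also been combined with a stability constraint for real-time use [6]. Tubes and affine policies predict a linear response to the disturbance, while scenario trees and robust controlled invariant sets allow a nonlinear one. It is natural to expect that the latter, together with a convex stability constraint, give an anytime controller with maximal disturbance rejection.

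What a nonlinear response can gain is an older question, from $\ell_1$-optimal control [7]. Linear time-varying controllers [8] and smooth nonlinear controllers [9] do not improve the optimal peak-to-peak gain. General nonlinear controllers can do so [10], and near-optimal static state feedback can be built from invariant sets [11], [12]. In robust optimization, affine policies are optimal for a class of multistage problems with a scalar state [13]. For a class of two-stage problems their loss grows roughly as the square root of the dimension of the uncertainty [14]. Recent work studies the need for nonlinearity or memory under model uncertainty and switching [15], [16]. We know of no earlier matching bounds on the advantage of nonlinear feedback against persistent disturbances as a function of the plant order.

In this paper we connect the two questions and answer both up to absolute constants, for state feedback, symmetric convex constraints and zonoidal disturbance sets. The expectation above turns out to be false. If the constraints of a controller are jointly convex and all its undisturbed runs converge to the origin, then it tolerates no more than linear controllers do, whatever its horizon and memory. For convergence to a set, as in [1], we bound the possible gain in terms of the size of that set. We then prove that the worst-case gap between nonlinear and linear feedback has order $n$, and that this order is reached with a scalar input and a scalar disturbance.

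Section II defines convex feasibility controllers and shows that their response is nearly linear. Section III compares them with linear controllers. Section IV constructs a worst-case plant, and Section V shows how a scalar budget update avoids the loss.

### A. Notation

A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ the spectral and Frobenius norms, and $\tau_+=\max\{\tau,0\}$. A *body* is a compact convex set $\mathcal W=-\mathcal W$ with nonempty interior. Its gauge, support function and polar are $\|\cdot\|_{\mathcal W}$, $h_{\mathcal W}$ and $\mathcal W^\circ$. A body $\mathcal D$ is a *zonoid* if $h_{\mathcal D}(g)=\int|g's|\,d\nu(s)$ for a finite measure $\nu$ on the unit sphere. Boxes, ellipsoids and their Minkowski sums are examples.

A *filter* is an absolutely summable matrix sequence $G=(G_k)_{k\in\mathbb Z}$. It is *strictly causal* if $G_k=0$ for $k\le0$. We write $*$ for convolution, $I$ also for its unit, and
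$$G^\sim_k=G_{-k}',\qquad \hat G(\zeta)=\sum_kG_k\zeta^k,\qquad \|G\|_\infty=\max_{|\zeta|=1}\|\hat G(\zeta)\|.$$
The McMillan degree $\deg G$ is the sum of the ranks of the Hankel matrices $[G_{i+j+1}]_{i,j\ge0}$ and $[G_{-i-j-1}]_{i,j\ge0}$. It is subadditive under sums and convolutions.

## II. Feasibility-Based MPC under Disturbances

Consider the plant
$$x(t+1)=Ax(t)+Bu(t)+Ed(t) \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $d\in\mathbb R^p$ and $x(0)=0$, subject to
$$w(t)\triangleq(x(t),u(t))\in\mathcal W . \tag{2}$$
Throughout, $(A,B)$ is stabilizable, $E$ has full column rank, the state is measured, and $\mathcal W\subset\mathbb R^{n+m}$ and $\mathcal D\subset\mathbb R^p$ are bodies. In particular $p\le n$, and past disturbances are known to the controller.

A controller *tolerates* $\alpha>0$ if (2) holds at all times whenever $d(t)\in\alpha\mathcal D$ for all $t$. Let $\alpha_\star$ be the supremum of the amplitudes tolerated by arbitrary causal controllers. Let $\alpha_{\rm lin}$ be the supremum over stabilizing linear time-invariant controllers of any finite order, started at rest. Then $0<\alpha_{\rm lin}\le\alpha_\star<\infty$.

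**Definition 1.** A *convex feasibility (CF) controller* consists of an initial memory vector $z(0)$ and convex sets $\mathcal C_t$. At time $t$ it applies any solution of
$$\text{find } u(t),\,z(t+1)\quad\text{s.t. }\big(x(t),z(t),u(t),z(t+1)\big)\in\mathcal C_t . \tag{3}$$
It *tolerates $\alpha$ with accuracy* $\epsilon\in[0,1]$ if

(a) for all disturbances in $\alpha\mathcal D$ and all choices of solutions, (3) remains feasible and (2) holds;

(b) every run with $d\equiv0$ satisfies $\limsup_{t\to\infty}\|w(t)\|_{\mathcal W}\le\epsilon$.

The supremum of such $\alpha$ over all CF controllers is denoted by $\alpha_\epsilon$.

The dimension of the memory is unrestricted. Predicted trajectories, slacks and scenario trees are covered, because projecting them out preserves convexity. The essential assumption is that $\mathcal C_t$ is convex *jointly* in data and decisions.

This is the structure behind [1]. With a linear model, convex constraints, predictions $x_k$ and a target $\{x:f(x)\le0\}$ with $f$ convex, the convergence argument there uses the budget $\phi$ only through the jointly convex inequalities
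$$\sum_{k=1}^{N-1}f(x_k)_+\le\phi(t)\le\phi(t-1)-f(x(t))_+ . \tag{4}$$

Convergence of the state to a closed set $\mathcal S$ implies (b) whenever
$$\{(x,u)\in\mathcal W:\ x\in\mathcal S,\ Ax+Bu\in\mathcal S\}\subseteq\epsilon\mathcal W .$$
For $\mathcal S=\{0\}$ and $B$ of full column rank, this holds with $\epsilon=0$.

We will use a standard fact (cf. [11], [12]). For $0<b<\alpha_\star$ there is a nonempty compact convex symmetric set $\mathcal X_b$ such that
$$\forall x\in\mathcal X_b\ \ \exists u:\quad (x,u)\in\mathcal W,\quad Ax+Bu+bE\mathcal D\subseteq\mathcal X_b . \tag{5}$$
Indeed, the set of states reached under a controller tolerating $b$ has this property. By linearity of (1) and compactness of $\mathcal W$, so does its closed symmetric convex hull.

**Proposition 2.** *For all $\epsilon\in[0,1]$,*
$$(1-\epsilon)\alpha_{\rm lin}+\epsilon\alpha_\star\le\alpha_\epsilon\le\alpha_\star . \tag{6}$$
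*In particular, $\alpha_1=\alpha_\star$.*

*Proof.* Fixing one solution of each feasible instance of (3) gives a causal controller, which proves the right inequality.

For the left one, take $0<a<\alpha_{\rm lin}$ and $0<b<\alpha_\star$. Set $\alpha=(1-\epsilon)a+\epsilon b$ and $\theta=(1-\epsilon)a/\alpha$. Let the memory simulate a copy of (1), driven by $\theta d$ and controlled by a linear controller tolerating $a$. This requires only linear equalities, since $d(t-1)$ is a linear function of $x(t)$ and stored data. The trajectory $w^1$ of the copy stays in $(1-\epsilon)\mathcal W$.

The remainder $w^2=(x^2,u^2)=w-w^1$ obeys (1) with a disturbance in $\epsilon b\mathcal D$. Impose the convex constraints
$$w^2\in\epsilon\mathcal W,\qquad Ax^2+Bu^2+\epsilon bE\mathcal D\subseteq\epsilon\mathcal X_b .$$
By (5) they remain feasible under all choices, and they give $w\in\mathcal W$. If $d(t)\to0$, then $w^1(t)\to0$, so (b) holds. ∎

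A set-valued map with convex graph that is single-valued at an interior point of its domain is affine (cf. [17]). The next lemma is an approximate, dynamic form of this observation. Its time averaging is in the spirit of [8].

**Lemma 3.** *Let a CF controller tolerate $\alpha$ with accuracy $\epsilon$, and let $\delta>\epsilon$. Let $\Omega$ be the set of sequences $d:\mathbb Z\to\alpha\mathcal D$ that vanish at all sufficiently negative times. There is a time-invariant map $d\mapsto w=\mathcal T(d)$ on $\Omega$ with the following properties.*

*(i) The pair $(d,w)$ satisfies (1) and (2) on $\mathbb Z$. The value $w(t)$ depends only on $d(s)$, $s<t$, and is zero if these are all zero.*

*(ii) For each $c\in\mathcal W^\circ$ there is a strictly causal filter $\psi^c$ such that*
$$|c'w(t)-(\psi^c*d)(t)|\le\delta\qquad\forall d\in\Omega,\ t\in\mathbb Z . \tag{7}$$

*Proof.* There is a finite undisturbed run after which *every* undisturbed continuation stays in $\delta\mathcal W$. Otherwise each finite undisturbed run could be extended to contain one more point outside $\delta\mathcal W$, and repeating this would contradict (b). Restart the clock at the end of such a run.

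Fix one solution of each feasible instance of (3), and let $w^d$ be the resulting continuation under $d$. Set
$$\mathcal T_0(d)=\tfrac12(w^d-w^{-d}).$$
This map is odd and strictly causal, and $\mathcal T_0(d)$ satisfies (1) and (2) from the zero state. Convex combinations of continuations are continuations, because the $\mathcal C_t$ are convex. Hence, for finite convex combinations,
$$\sum_j\lambda_jd^j=0\ \Longrightarrow\ \sum_j\lambda_j\mathcal T_0(d^j)(t)\in\delta\mathcal W\quad\forall t . \tag{8}$$

For $d\in\Omega$, let $\mathcal T(d)(t)$ be a fixed Banach limit, as $s\to\infty$, of $\mathcal T_0\big(d(\cdot-s)\big)(t+s)$. Banach limits are linear and shift invariant, and they preserve closed convex constraints. So $\mathcal T$ is odd and time invariant, and it satisfies (i) and (8).

Let $\Omega_-$ consist of the elements of $\Omega$ supported on negative times. This convex set is absorbing in the space of finitely supported pasts. For $d\in\Omega_-$, let $F(d)$ be the supremum of $\sum_j\lambda_jc'\mathcal T(d^j)(0)$ over all ways of writing $d$ as a finite convex combination $\sum_j\lambda_jd^j$ in $\Omega_-$. Then $F$ is concave, $|F|\le1$, and $F(0)\le\delta$ by (8).

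By the Hahn–Banach theorem there is a linear functional $\psi$ with $F(d)\le\delta+\psi(d)$ on $\Omega_-$. Applying this to $\pm d$ gives
$$|c'\mathcal T(d)(0)-\psi(d)|\le\delta .$$
Write $\psi(d)=\sum_{k\ge1}\psi^c_kd(-k)$. Since $|\psi|\le1+\delta$ on $\Omega_-$, the coefficients are absolutely summable. Causality and time invariance give (7). ∎

The filters $\psi^c$ need not be consistent with each other or with the plant. The next section turns them into a controller, at a cost that depends only on the dimensions.

## III. Comparison with Linear Control

### A. Linear responses

Let $\mathcal A$ be the affine set of strictly causal filters $\Phi$ for which $w=\Phi*d$ satisfies (1) for all finitely supported $d$. Define
$$J(c,\Phi)\triangleq\sum_{k\ge1}h_{\mathcal D}(\Phi_k'c),$$
the supremum of $c'(\Phi*d)(0)$ over finitely supported disturbances in $\mathcal D$. Then
$$\frac1{\alpha_{\rm lin}}=\inf_{\Phi\in\mathcal A}\ \max_{c\in\mathcal W^\circ}J(c,\Phi). \tag{9}$$
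Indeed, the response of every stabilizing linear controller lies in $\mathcal A$. Conversely, for a stabilizing gain $K$, each $\Phi\in\mathcal A$ is generated by $u=Kx+Q*d$ with a strictly causal filter $Q$. Truncating $Q$ gives stabilizing controllers of finite order whose responses tend to $\Phi$ in $\ell_1$.

### B. Auxiliary results

We need the rational form of Nehari's theorem, which carries over from [18], [19, Ch. 8] by the bilinear transformation:

> If a filter $X$ is supported on $k<0$, has $\deg X\le n$, and $\|[X_{-i-j-1}]\|\le\sigma$, then some filter $Y$ supported on $k\ge0$ satisfies $\deg Y\le n$ and $\|X+Y\|_\infty\le\sigma$.

The next two lemmas are also known in substance. The first is a matrix form of the peak-gain bound in [20]. The second is the computation behind the little Grothendieck inequality [21].

**Lemma 4.** *Every filter of finite degree satisfies $\sum_{k\ne0}\|G_k\|_F\le2\deg G\,\|G\|_\infty$.*

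*Proof.* The matrix $H=[G_{i+j+1}]$ has norm at most $\|G\|_\infty$, so its nuclear norm is at most $\operatorname{rank}(H)\|G\|_\infty$. The nuclear norms of its diagonal blocks $G_1,G_3,\dots$ sum to at most this number. Deleting the first block column gives the same bound for $G_2,G_4,\dots$. The nuclear norm dominates the Frobenius norm. Repeat the argument for negative indices and add. ∎

Let $\mathcal E$ be the convex set of symmetric matrices $\Sigma$ with $h_{\mathcal D}(g)^2\le g'\Sigma g$ for all $g$. These are positive definite and satisfy $|\Sigma^{-1/2}d|\le1$ on $\mathcal D$. Put $\kappa=\sqrt{\pi/2}$ if $\mathcal D$ is a zonoid, and $\kappa=\sqrt{\pi p/2}$ otherwise.

**Lemma 5.** *If $g$ is a centered Gaussian vector with covariance $Z$, then*
$$\inf_{\Sigma\in\mathcal E}\operatorname{tr}(\Sigma Z)\le\kappa^2\big(\mathbb E\,h_{\mathcal D}(g)\big)^2 . \tag{10}$$

*Proof.* Let $\mathcal D$ be a zonoid and $Z$ positive definite. Set
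$$\beta=\int\sqrt{s'Zs}\,d\nu(s),\qquad \Sigma=\beta\int\frac{ss'}{\sqrt{s'Zs}}\,d\nu(s).$$
The Cauchy–Schwarz inequality gives $\Sigma\in\mathcal E$. Moreover, $\operatorname{tr}(\Sigma Z)=\beta^2$ and $\beta=\sqrt{\pi/2}\,\mathbb E\,h_{\mathcal D}(g)$. For singular $Z$, use $Z+\eta I$ and let $\eta\downarrow0$.

For a general body, John's theorem gives an ellipsoid $\mathcal D'$ with $\mathcal D'\subseteq\mathcal D\subseteq\sqrt p\,\mathcal D'$. Apply the first part to $\sqrt p\,\mathcal D'$. ∎

### C. Main bound

**Theorem 6.** *If $\mathcal D$ is a zonoid, then for all $\epsilon\in[0,1]$*
$$\alpha_\epsilon\le\big(1+(11n+\sqrt m)\,\epsilon\big)\,\alpha_{\rm lin}, \tag{11a}$$
$$\alpha_\star\le12\,n\,\alpha_{\rm lin}. \tag{11b}$$
*For an arbitrary body $\mathcal D$, both bounds hold with $n$ replaced by $n\sqrt p$. In all cases $\alpha_0=\alpha_{\rm lin}$.*

*Proof.* *1) Reduction to a weighted average.* Let a CF controller tolerate $\alpha$ with accuracy $\epsilon$, and rescale $\mathcal D$ so that $\alpha=1$. Fix $\delta>\epsilon$ and $\sigma>\kappa\delta$, and take $\mathcal T$ from Lemma 3.

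Let $c_1,\dots,c_q\in\mathcal W^\circ$ span $\mathbb R^{n+m}$. For each probability vector $\mu>0$ we will construct $\Phi\in\mathcal A$ with
$$\sum_i\mu_iJ(c_i,\Phi)\le\Gamma\triangleq1+(2n+\sqrt m)\delta+7n\sigma . \tag{12}$$

To see that this suffices, note that $J\ge0$, so the bound $\inf_\Phi\sum_i\mu_iJ(c_i,\Phi)\le\Gamma$ extends to all probability vectors. The finitely many functions $J(c_i,\cdot)$ are convex, so a separating hyperplane gives $\inf_\Phi\max_iJ(c_i,\Phi)\le\Gamma$. Choose the $c_i$ so that their convex hull contains $(1-\eta)\mathcal W^\circ$, and let $\eta\downarrow0$. Then (9) gives $1/\alpha_{\rm lin}\le\Gamma$. Letting $\sigma\downarrow\kappa\delta$ and $\delta\downarrow\epsilon$ proves (11a) and its version for general bodies, because $2+7\sqrt{\pi/2}<11$.

*2) A linear quadratic decomposition.* Change coordinates in $\mathbb R^{n+m}$ so that $\sum_i\mu_ic_ic_i'=I$. For $d\in\Omega$ and $w=\mathcal T(d)$, define
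$$\Psi=\sum_i\mu_ic_i\psi^{c_i},\qquad e=w-\Psi*d=\sum_i\mu_ic_i\,(c_i'w-\psi^{c_i}*d).$$
Since $\sum_i\mu_i|y'c_i|\le|y|$ for all $y$, (7) gives $|e(t)|\le\delta$.

The Riccati equation for the stage cost $|w|^2$ provides a matrix $P$, a stabilizing gain $K$ and an invertible $V$ such that
$$|w|^2+(Ax+Bu)'P(Ax+Bu)=x'Px+|v|^2\quad\text{when } u=Kx+Vv .$$
Let $\Phi^0$ and $M$ be the responses from $d$ and from $v$ to $w$ under this feedback. Summing the identity over time shows that $M$ is an isometry of $\ell_2$, so $M^\sim*M=I$. Also $\deg M\le n$, and $\Phi^0+M*Q\in\mathcal A$ for every strictly causal filter $Q$.

With $\Delta=\Phi^0-\Psi$ we have
$$e=\Delta*d+M*v, \tag{13}$$
where $v$ is bounded and $v(t)$ depends only on earlier disturbances. Split $S\triangleq M^\sim*\Delta$ into $S^-$, supported on $k\le0$, and the strictly causal part $S^+$. Then
$$(M^\sim*e)(t)=\sum_{i\ge0}S_{-i}\,d(t+i)+\tilde v(t),\qquad \tilde v=v+S^+*d . \tag{14}$$
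For $i\ge0$ we have $S_{-i}=\sum_{l\ge1}M_{l+i}'\Delta_l$, which has the form $V'B'\big((A+BK)'\big)^iY$ for a fixed matrix $Y$. Hence $[S_{-i-j}]_{i,j\ge0}$ has rank at most $n$.

*3) Bounding the Hankel norm.* Equation (14) says that $-\tilde v(t)$ predicts a linear function of present and future disturbances. We test this prediction with random signals.

Take finitely many matrices $a_l\in\mathbb R^{m\times\ell}$, $l\ge0$, with $\sum_l\|a_l\|_F^2\le1$ and any $\ell$. Let $\xi(t)$, $t\in\mathbb Z$, be independent standard Gaussian vectors in $\mathbb R^\ell$. Put
$$b_k=\sum_lS_{-l-k}'a_l,\qquad g(t)=\sum_{k\ge0}b_k\xi(t-k),\qquad \theta(t)=\sum_la_l\xi(t+l).$$
Fix a finite set $\mathcal D_0\subset\mathcal D$. For $t\ge0$, let $d(t)$ maximize $g(t)'d$ over $\mathcal D_0$, with ties broken in a fixed order. For $t<0$, let $d(t)=0$. Each $e(t)$ and $\tilde v(t)$ is a function of finitely many finitely valued random variables, so it is measurable.

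For $t\ge0$, the matrix $Y_k=\mathbb E[d(t)\xi(t-k)']$ does not depend on $t$ and vanishes for $k<0$. The centered vector $\theta(t)$ is independent of $\tilde v(t)$. Thus (14) gives, for $t\ge0$,
$$\mathbb E\big[\theta(t)'(M^\sim*e)(t)\big]=\sum_{l,k\ge0}\operatorname{tr}(a_l'S_{-l-k}Y_k)=\mathbb E[g(t)'d(t)]=\mathbb E\,h_{\mathcal D_0}(g(0)).$$
Sum over $0\le t<T$, and let $\theta_T$ be $\theta$ restricted to these times. We obtain
$$T\,\mathbb E\,h_{\mathcal D_0}(g(0))=\mathbb E\sum_{s\ge0}(M*\theta_T)(s)'e(s)\le\delta\Big(T+\sum_{j\ge1}j\|M_j\|\Big).$$
Here the terms $s<T$ are bounded by the Cauchy–Schwarz inequality and $\mathbb E\|M*\theta_T\|_2^2=\mathbb E\|\theta_T\|_2^2\le T$. The terms $s\ge T$ are bounded by the triangle inequality. Let $T\to\infty$, and then let $\mathcal D_0$ become dense in $\mathcal D$. This yields
$$\mathbb E\,h_{\mathcal D}(g(0))\le\delta . \tag{15}$$

The covariances $Z=\sum_kb_kb_k'$ obtained in this way form a bounded set. It is convex, since the columns of two suitably scaled families $(a_l)$ can be concatenated. Its closure $\mathcal Z$ is compact, and (15) holds on $\mathcal Z$ by continuity. Sion's minimax theorem [22] and Lemma 5 give
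$$\inf_{\Sigma\in\mathcal E}\max_{Z\in\mathcal Z}\operatorname{tr}(\Sigma Z)=\max_{Z\in\mathcal Z}\inf_{\Sigma\in\mathcal E}\operatorname{tr}(\Sigma Z)\le\kappa^2\delta^2<\sigma^2 .$$
The map $(a_l)\mapsto(\Sigma^{1/2}b_k)$ is the adjoint of $[S_{-i-j}\Sigma^{1/2}]$. Therefore this Hankel matrix has norm at most $\sigma$ for some $\Sigma\in\mathcal E$.

*4) The linear controller.* Apply Nehari's theorem to $S^-\Sigma^{1/2}$ advanced by one sample. It gives a strictly causal $Q$ such that
$$G\triangleq M*(S^-+Q)\,\Sigma^{1/2}$$
has $\|G\|_\infty\le\sigma$ and, after the same advance, degree at most $3n$. Since $G$ has $p\le n$ columns, Lemma 4 gives
$$\sum_k\|G_k\|_F\le(6n+\sqrt p)\sigma\le7n\sigma .$$

Let $\Pi=M*M^\sim$. On the unit circle $\hat\Pi$ is an orthogonal projection of rank $m$, and $\deg\Pi\le2n$. Applying Lemma 4 to $\Pi-\frac12I$ for the last bound, we have
$$\|\Pi_0\|_F\le\sqrt m,\qquad\|I-\Pi_0\|_F\le\sqrt n,\qquad\sum_{k\ne0}\|\Pi_k\|_F\le2n .$$

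Now define $\Phi=\Phi^0+M*(Q-S^+)\in\mathcal A$. Equivalently,
$$\Phi=\Psi+(I-\Pi)*\Delta+G\Sigma^{-1/2}.$$
By (13) and $(I-\Pi)*M=0$, every $d\in\Omega$ satisfies
$$\Phi*d=w-\Pi*e+G*(\Sigma^{-1/2}d). \tag{16}$$
Consequently
$$J(c_i,\Phi)\le1+\delta\sum_k|\Pi_k'c_i|+\sum_k|G_k'c_i| .$$
For any matrix $H$ we have $\sum_i\mu_i|H'c_i|\le\|H\|_F$. Averaging over $i$ therefore proves (12).

*5) Unrestricted controllers.* By Proposition 2, $\alpha_\star=\alpha_1$. For $\epsilon=1$, (7) holds with $\psi^c=0$ and $\delta=1$, and steps 2–4 apply with these choices. Then $e=w$, so the first two terms on the right of (16) combine to $(I-\Pi)*e$. Hence (12) holds with $\Gamma=\sqrt n+2n+7n\sigma$. Letting $\sigma\downarrow\kappa$ proves (11b) and its version for general bodies.

Finally, (6) and the bound on $\alpha_\epsilon$ at $\epsilon=0$ give $\alpha_0=\alpha_{\rm lin}$. ∎

The bounds involve no horizon, decay rate or condition number of the plant.

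## IV. A Worst-Case Plant

We now show that the factor $n$ in Theorem 6 cannot be improved. One saturated actuator must reproduce several narrow-band components of the disturbance, each on its own time scale. A linear controller pays for all of them at once. A nonlinear controller can postpone the slow ones while the fast ones are large, much as in rate-monotonic scheduling [23]. The requests are merged into a bounded input by a product of Salem and Zygmund [24].

**Theorem 7.** *For every $n\ge4$ there are a stable plant with $n$ states and $m=p=1$, and a body $\mathcal W$, such that for $\mathcal D=[-1,1]$*
$$\alpha_\star\ge\frac{\lfloor n/4\rfloor}{10}\,\alpha_{\rm lin}.$$

*Proof.* *1) The plant.* Let $r=\lfloor n/4\rfloor$, $T=3^r$ and $\omega_j=2\pi3^{j-1}/T$ for $j=1,\dots,r$. By uniqueness of balanced ternary expansions, the sums $\sum_j\varepsilon_j\omega_j$ with $\varepsilon_j\in\{-1,0,1\}$ are distinct modulo $2\pi$.

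For a large integer $R$, set
$$L_j=2TR^{3j},\qquad\beta_j=R^{-3j-1},\qquad\gamma_j=R^{-3j-2}.$$
Below, $O(\cdot)$ and $o(\cdot)$ refer to $R\to\infty$ with $r$ fixed. They are uniform in time and in the disturbance. With complex states and $\mathrm i=\sqrt{-1}$, consider
$$x_j(t+1)=e^{\mathrm i\omega_j}\big((1-\beta_j)x_j(t)+\beta_ju(t)\big), \tag{17a}$$
$$s_j(t+1)=e^{\mathrm i\omega_j}\big((1-\gamma_j)s_j(t)+\gamma_jd(t)\big), \tag{17b}$$
$$y(t)=\operatorname{Re}\sum_{j=1}^r\big(x_j(t)-s_j(t)\big). \tag{17c}$$
This stable plant has $4r$ real states. Any remaining states are decoupled and reset to zero at each step. The constraints are
$$|u|\le\bar u\triangleq6\sqrt e<9.9,\qquad |y|\le R^{-1/2}.$$
To make $\mathcal W$ compact, we also bound the modulus of each state by $\bar u$. These extra bounds hold automatically when $|d|\le1$ and $|u|\le\bar u$, since then $|s_j|\le1$ and $|x_j|\le\bar u$.

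*2) A nonlinear controller.* Write $\tilde x_j(t)=e^{-\mathrm i\omega_jt}x_j(t)$ and $\tilde s_j(t)=e^{-\mathrm i\omega_jt}s_j(t)$. Divide time into *periods* of length $T$ and, for each $j$, into *$j$-blocks* of length $L_j$. These partitions are nested. At the start of each $j$-block, store the current value of $\tilde s_j$ as $\rho_j$.

At the start of each period, choose $a_1,\dots,a_r$ in this order. *Serve* channel $j$, by setting $a_j=4\rho_j$, if both of the following hold:

- $\sum_{l<j}|a_l|^2\le20$;
- channel $j$ has been served in fewer than $L_j/(2T)$ periods of the current $j$-block.

Otherwise set $a_j=0$. Since $|\rho_j|\le1$, we always have $\sum_j|a_j|^2\le36$. During the period apply
$$u(t)=6\operatorname{Im}\prod_{j=1}^r\Big(1+\frac{\mathrm i}6\operatorname{Re}\big(a_je^{\mathrm i\omega_jt}\big)\Big). \tag{18}$$
Then $|u|\le6\prod_j(1+|a_j|^2/36)^{1/2}\le\bar u$. In the expansion of (18), the frequency $\omega_j$ arises only from the term $\operatorname{Re}(a_je^{\mathrm i\omega_jt})$. Therefore
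$$\sum_{t\in\text{period}}e^{-\mathrm i\omega_jt}u(t)=Ta_j/2 . \tag{19}$$

*3) Each channel is served half of the time.* Fix a $j$-block $\mathcal I$. The frequency response from $d$ to $s_l$ has modulus at most $1$. It is $o(1)$ at distance at least $\pi/T$ from $\omega_l$. So the squared moduli of these responses sum to at most $1+o(1)$ at every frequency.

By Parseval's identity, the responses of all $s_l$ to the disturbance on $\mathcal I$ have total energy at most $(1+o(1))L_j$. For $l<j$, the free responses from the start of $\mathcal I$ have total energy at most $\sum_{l<j}1/\gamma_l=o(L_j)$. Also $|\rho_l(t)-\tilde s_l(t)|\le2\gamma_lL_l=o(1)$. Since channel $l$ is served in at most half of each $l$-block,
$$\sum_{t\in\mathcal I}\sum_{l<j}|a_l(t)|^2\le8\sum_{t\in\mathcal I}\sum_{l<j}|\rho_l(t)|^2\le(8+o(1))L_j .$$
For large $R$, the threshold $20$ is thus exceeded in fewer than half of the periods of $\mathcal I$. Hence channel $j$ is served in exactly half of them, and (19) gives
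$$\sum_{t\in\mathcal I}e^{-\mathrm i\omega_jt}u(t)=L_j\rho_j .$$

*4) The output constraint.* Let $\tau=\beta_jL_j=2T/R$. Within a $j$-block, $\tilde x_j$ moves by $O(1/R)$ and $\tilde s_j$ by $O(1/R^2)$. Summing the recursion for $\tilde x_j$ over a block starting at $t_0$ gives
$$\tilde x_j(t_0+L_j)=\tilde x_j(t_0)+\tau\big(\tilde s_j(t_0)-\tilde x_j(t_0)\big)+O(1/R^2).$$
From one block to the next, the error $\tilde x_j-\tilde s_j$ is therefore multiplied by $1-\tau$ and perturbed by $O(1/R^2)$. It starts at zero, so it is $O(1/R)$ at all times. Thus $|y|\le R^{-1/2}$ for large $R$, and $\alpha_\star\ge1$.

*5) Linear controllers.* Suppose a linear controller tolerates $10/r$. Its impulse responses $\varphi$ from $d$ to $u$ and $\chi$ from $d$ to $y$ satisfy
$$\sum_k|\varphi_k|\le0.99\,r,\qquad\sum_k|\chi_k|\le rR^{-1/2}/10=o(1).$$
For $|\zeta|\le1$, (17) gives
$$2\hat\chi=\sum_{j,\pm}\big(H_{\beta_j,\pm\omega_j}\,\hat\varphi-H_{\gamma_j,\pm\omega_j}\big),\qquad H_{\gamma,\omega}(\zeta)=\frac{\gamma e^{\mathrm i\omega}\zeta}{1-(1-\gamma)e^{\mathrm i\omega}\zeta}. \tag{20}$$

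Evaluate (20) at $\zeta_j^\pm=(1-\eta_j^\pm)e^{-\mathrm i\omega_j}$, where $\eta_j^\pm=\gamma_jR^{\pm1/2}$. All terms with frequency other than $+\omega_j$ are $o(1)$. The factor $H_{\beta_j,\omega_j}$ is $1+o(1)$ at both points. The term $H_{\gamma_j,\omega_j}$ is $1+o(1)$ at $\zeta_j^-$ and $o(1)$ at $\zeta_j^+$. Hence
$$\hat\varphi(\zeta_j^-)-\hat\varphi(\zeta_j^+)=1+o(1).$$

The intervals $[\eta_j^-,\eta_j^+]$ are disjoint, and $(1-\eta)^k$ is monotone in $\eta$ with values in $[0,1]$. Summing over $j$ gives
$$r-o(1)\le\sum_k|\varphi_k|\sum_j\big((1-\eta_j^-)^k-(1-\eta_j^+)^k\big)\le\sum_k|\varphi_k|\le0.99\,r .$$
This is impossible for large $R$, so $\alpha_{\rm lin}\le10/r$. ∎

For this plant, (6) gives $\alpha_\epsilon\ge\big(1+(r/10-1)\epsilon\big)\alpha_{\rm lin}$. So the term $n\epsilon$ in (11a) also has the right order. Combining the results gives the worst-case price of convex feasibility at every accuracy.

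**Corollary 8.** *For all $n\ge1$ and $\epsilon\in[0,1]$,*
$$\frac1{12}\Big(\epsilon+\frac1n\Big)\le\inf\frac{\alpha_\epsilon}{\alpha_\star}\le840\Big(\epsilon+\frac1n\Big), \tag{21}$$
*where the infimum is over all problems of Section II with $n$ states and a zonoid $\mathcal D$. The same bounds hold if the infimum is restricted to stable plants with $m=p=1$.*

*Proof.* By (6) and (11b), $\alpha_\epsilon/\alpha_\star\ge\epsilon+(1-\epsilon)/(12n)$, which implies the left inequality. The right one is trivial for $n<4$. For $n\ge4$ we have $\lfloor n/4\rfloor\ge n/7$, so by (11a) the plant of Theorem 7 satisfies $\alpha_\epsilon/\alpha_\star\le(1+12n\epsilon)\,70/n$. ∎

## V. Recovering the Full MarginThe loss in (21) comes from joint convexity. If the budget may be replenished by one nonconvex scalar operation, the solver can still be left free to return any feasible point. The construction combines the budget of [1] with contractive sets as in [11].

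**Theorem 9.** *Let $\mathcal D$ be any body and $0<\alpha<\alpha_\star$. There are a body $\mathcal X$ and $\lambda\in(0,1)$ with the following property. Let $\phi(0)\in[0,1]$, $x(0)\in\phi(0)\mathcal X$ and $d(t)\in\alpha\mathcal D$. Apply any input satisfying*
$$(x(t),u(t))\in\phi(t)\mathcal W, \tag{22a}$$
$$Ax(t)+Bu(t)+\phi(t)\alpha E\mathcal D\subseteq\lambda\phi(t)\mathcal X, \tag{22b}$$
*and, once $x(t+1)$ has been measured, set*
$$\phi(t+1)=\lambda\max\{\phi(t),\ \|d(t)\|_{\mathcal D}/\alpha\}. \tag{22c}$$
*Then (22a)–(22b) remain feasible, (2) holds at all times, and $w(t)\to0$ whenever $d(t)\to0$.*

*Proof.* Take $\alpha<b<\alpha_\star$ and $\theta=\alpha/b$. Choose a stabilizing gain $K$ and a small ellipsoid $\mathcal Y$ such that $(x,Kx)\in\mathcal W$ on $\mathcal Y$ and $(A+BK)\mathcal Y\subseteq\lambda_0\mathcal Y$ with $\lambda_0<1$. Put
$$\mathcal X=\theta\mathcal X_b+(1-\theta)\mathcal Y .$$
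For $\lambda<1$ close enough to $1$ we have $(1-\lambda)\theta\mathcal X_b\subseteq(1-\theta)(\lambda-\lambda_0)\mathcal Y$. Combining the input from (5) with the gain $K$, each $x\in\mathcal X$ admits $u$ with $(x,u)\in\mathcal W$ and
$$Ax+Bu+\alpha E\mathcal D\subseteq\theta\mathcal X_b+(1-\theta)\lambda_0\mathcal Y\subseteq\lambda\mathcal X . \tag{23}$$
Averaging (23) with its negative shows that $\alpha E\mathcal D\subseteq\lambda\mathcal X$.

Suppose $x(t)\in\phi\mathcal X$ with $\phi=\phi(t)\le1$. Scaling (23) shows that (22a)–(22b) are feasible. Let $s=\|d(t)\|_{\mathcal D}/\alpha\le1$. Then $d(t)\in\phi\alpha\mathcal D+(s-\phi)_+\alpha\mathcal D$, so every feasible input gives
$$x(t+1)\in\lambda\phi\mathcal X+(s-\phi)_+\lambda\mathcal X=\phi(t+1)\mathcal X .$$
By induction, feasibility persists and $\|w(t)\|_{\mathcal W}\le\phi(t)\le1$. By (22c), $\phi(t)\to0$ if $d(t)\to0$. ∎

The constraints (22a)–(22b) are jointly convex in $(x,u,\phi)$. Only the equality (22c) falls outside Definition 1. The theorem does not bound the complexity of $\mathcal X$.

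## VI. Conclusions

For anytime MPC, we have shown that the separation of convergence from optimization has a price under persistent disturbances if it is enforced by jointly convex constraints. With state feedback, symmetric constraints and zonoidal disturbances, the worst-case retained fraction of the tolerable amplitude is of order $\epsilon+1/n$. Longer horizons and larger memories do not help, while a scalar peak detector does. For robust control, under the same assumptions, the largest possible advantage of nonlinear over linear feedback has order $n$.

The constants have not been optimized, and the worst-case plant has widely separated time scales. We do not know whether the term $\sqrt m$ in (11a), or the factor $\sqrt p$ for disturbance sets that are not zonoids, is needed.
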